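# How Far Beyond Meta-Analysis? The Exact Variance Bound for Multi-Study ATE Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much precision can be gained over meta-analysis when several randomized trials share a linear outcome model and their populations may differ. For every sample size, dimension and covariate distribution, we find the unbiased estimator of the Average Treatment Effect (ATE) with the least variance under Gaussian noise, either at a given parameter or on average around it. This estimator is not pooled least squares, and it needs no rank condition. The largest possible gain equals the expected *training error* of a regression of the inverse probability weights on the covariates. With proportionally many Gaussian covariates, the bound moves from the pooled variance to the meta-analysis variance along an explicit curve. Finally, we prove a local minimax theorem showing that, under an arbitrarily small covariate shift, biased estimators cannot gain more.

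## 1 INTRODUCTION

Trials of the same treatment often use different allocation ratios. Meta-analysis compares treated and control patients only within each trial. A pooled analysis also compares them across trials, so one trial's surplus of controls can offset another's shortage. These extra comparisons are not randomized, and when populations differ they rely on an outcome model.

Khellaf, Bellet and Josse (2025), hereafter KBJ, quantify this advantage for linear models. In a homogeneous population, the noise contributes to the asymptotic variances of sample-size-weighted meta-analysis and of pooled least squares through the factors
$$v_{\rm meta}=\sum_k\frac{\rho_k}{p_k(1-p_k)}\qquad\text{and}\qquad v_{\rm pool}=\frac1{p(1-p)}.$$
Here $\rho_k$ is the share of study $k$, $p_k$ is its treatment probability, and $p=\sum_k\rho_kp_k$. KBJ take the pooled estimator as the benchmark and reproduce it by federated methods, under rank conditions on the design.

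We ask what the benchmark should be. *If an estimator must remain valid when the populations differ, how much of the gap $v_{\rm meta}-v_{\rm pool}$ can it gain at a given sample size?*

**Contributions.** We answer this question in four steps.

1. We find the best unbiased estimator in finite samples (Theorem 1). It is ridge regression, corrected by its expected shrinkage over the randomization.
2. We show that the largest gain is a training error (Theorem 2). Classical asymptotics replace it by a population error, and so overstate the gain.
3. We compute the bound for proportionally many Gaussian covariates, at every signal-to-noise ratio (Theorem 3).
4. We show that the training-error bound is a local minimax bound for all estimators, for general designs whose dimension is at most proportional to the sample size (Theorem 4).

The last result is the hardest. Its least favorable direction is unknown to the statistician, and we construct it by extrapolating ridge fits across subsamples of a hidden population.

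**Related work.** KBJ and Guo et al. (2024) establish asymptotic gains over meta-analysis. Hahn (1998) and Rotnitzky and Smucler (2020) give efficiency bounds for a fixed model, and Robins and Ritov (1997) show that such bounds can mislead in high dimension. Mou et al. (2023) give non-asymptotic local minimax bounds in terms of population quantities. Those bounds are sharp up to constant factors, whereas our question concerns the constant itself. Armstrong and Kolesár (2021) find optimal linear estimators conditionally on the assignments, without using their known distribution.

Without an outcome model, Horvitz–Thompson-type estimators are optimal among unbiased ones (Godambe and Joshi, 1965; Aronow and Lopatto, 2026). This corresponds to one end of our formula. Replacing a realized Gram matrix by its design expectation appears in bandit evaluation (Swaminathan et al., 2017) and in single-trial adjustment (Zhao et al., 2024).

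Our proofs borrow the completeness method of Halmos (1946) and Lehmann and Scheffé (1950), which Shaffer (1991) applied to random regressors. They also use the stability of ridge regression (Bousquet and Elisseeff, 2002) and standard leave-one-out random matrix arguments, as in Dobriban and Sheng (2021).

## 2 GENERAL FRAMEWORK

**Notations.** We observe $n$ i.i.d. copies of $(U,W,Y)$. The variable $U=(H,X)$ consists of a study label $H\in\{1,\dots,K\}$ and covariates $X\in\mathbb R^d$. Its law $P$ is unknown, so the covariate distributions may differ across studies.

Given $U$, the treatment $W$ is Bernoulli$(p_H)$, with known $p_k\in[\eta,1-\eta]$ and $\eta>0$. We write $\rho_k=P(H=k)$, $q_k=1-p_k$ and $q=1-p$. For $u=(k,x)$, set $\pi_u(1)=p_k$ and $\pi_u(0)=q_k$.

**Outcome model.** The mean of the potential outcome $Y(w)$ given $U$ is $\phi(U,w)^\top\theta$, for known square-integrable features $\phi$. Thus
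$$Y=\phi(U,W)^\top\theta+\varepsilon,\qquad \mathbb E(\varepsilon\mid U,W)=0,\quad \mathbb V(\varepsilon\mid U,W)=\sigma^2 .$$
Let $\mathcal F$ be the space of functions $\phi^\top\theta$. The two models of KBJ are
$$\text{(A)}\quad c^{(w)}+x^\top\beta^{(w)},\qquad\qquad \text{(B)}\quad c^{(w)}+h_k+x^\top\beta^{(w)},$$
where the $h_k$ are study-effects.

The conditional effect is $\tau_\theta(u)=(\phi(u,1)-\phi(u,0))^\top\theta$, and the ATE is $\tau=\mathbb E\,\tau_\theta(U)$. We set $V_X(\theta)=\mathbb V(\tau_\theta(U))$. In both models this is the term $\|\beta^{(1)}-\beta^{(0)}\|_\Sigma^2$, with $\Sigma=\mathbb V(X)$, that is common to the variances in KBJ.

**Definition 1 (Unbiasedness).** An estimator $T$ is unbiased if $\mathbb E\,T=\tau$ for every $\theta$ and every $P$, when the noise is $\mathcal N(0,\sigma^2)$.

**Inverse probability weights.** Let $\alpha(u,w)=(2w-1)/\pi_u(w)$ and
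$$\langle f,g\rangle_u=\sum_{w}\pi_u(w)f(u,w)g(u,w).$$
We write $\langle\cdot,\cdot\rangle_n$ for its average over $U_1,\dots,U_n$ and $\langle\cdot,\cdot\rangle_P$ for its expectation. Then $\langle\alpha,f\rangle_u=f(u,1)-f(u,0)$ and $\|\alpha\|_P^2=v_{\rm meta}$.

## 3 FINITE SAMPLES

### 3.1 Definition of the Estimator

Let $\Phi$ be the matrix with rows $\phi(U_i,W_i)^\top$, let $\mathbf Y$ be the outcome vector, and let $t=\frac1n\sum_i(\phi(U_i,1)-\phi(U_i,0))$. The symbol $\mathbb E_W$ averages over the assignments with the $U_i$ held fixed. It involves no unknown quantity.

**Definition 2 (Design-averaged G-formula).** For a center $\theta^\circ$ and a positive semidefinite matrix $\Lambda$, let
$$M=I_n+\Phi\Lambda\Phi^\top,\qquad J_\Lambda=\mathbb E_W\big(\Phi^\top M^{-1}\Phi\big),$$
$$\hat\tau_\Lambda=t^\top\Big(\theta^\circ+J_\Lambda^{+}\,\Phi^\top M^{-1}(\mathbf Y-\Phi\theta^\circ)\Big),$$
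where $J_\Lambda^+$ is the pseudoinverse.

When $\Lambda$ is invertible and $\theta^\circ=0$, the vector $\Lambda\Phi^\top M^{-1}\mathbf Y$ is a ridge estimator. Undoing its realized shrinkage gives pooled least squares, whereas Definition 2 undoes its expected shrinkage.

For $\Lambda=0$ in model (A), the estimator replaces the Gram matrix of the treated patients by $\sum_kp_kG_k$, where $G_k$ is the Gram matrix of all of study $k$. It does likewise for the controls. It can therefore be computed in one round from local Gram matrices and cross-products.

**Theorem 1 (Best unbiased estimator, proof in A.1).** *The estimator $\hat\tau_\Lambda$ is unbiased for all $n$, $\phi$, $\theta^\circ$ and $\Lambda$. Fix $P$, and let $\bar{\mathbb E}$ also average over $\theta\sim\mathcal N(\theta^\circ,\sigma^2\Lambda)$. Then*
$$n\,\bar{\mathbb E}(\hat\tau_\Lambda-\tau)^2=\sigma^2v_n(\Lambda)+\bar{\mathbb E}\,V_X(\theta),\qquad v_n(\Lambda)=n\,\mathbb E\big(t^\top(J_\Lambda^+-\Lambda)t\big).$$
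*Under Gaussian noise, every unbiased estimator $T$ satisfies*
$$\bar{\mathbb E}(T-\tau)^2=\bar{\mathbb E}(\hat\tau_\Lambda-\tau)^2+\bar{\mathbb E}(T-\hat\tau_\Lambda)^2 .$$

The Gaussian law of $\theta$ only weights the variances, so a poor choice of $(\theta^\circ,\Lambda)$ never creates bias. The optimum is almost surely unique, and the same estimator is optimal for every $P$.

### 3.2 Comparison with Meta-Analysis

Write $v_n=v_n(0)$. By Theorem 1, the least possible value of $n\mathbb V(T)$ at any given $\theta$ is $\sigma^2v_n+V_X(\theta)$.

**Theorem 2 (The gain is a training error, proof in A.2).** *For all $n$, $\phi$, $P$ and $\Lambda$, we have $v_n(\Lambda)\ge v_n$ and*
$$\boxed{\;v_{\rm meta}-v_n=\mathbb E\min_{f\in\mathcal F}\|\alpha-f\|_n^2\;}$$
*For fixed $\phi$ and $P$, the sequence $v_n$ is nonincreasing, with limit $v_\infty=v_{\rm meta}-\min_{f\in\mathcal F}\|\alpha-f\|_P^2$.*

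Cross-study comparisons thus help only to the extent that the outcome model *fails* to fit the inverse probability weights. A fit obtained by chance costs as much as a fit due to real covariate shift. In particular, if $X$ has a density and $n\le d+1$, model (A) interpolates $\alpha$ and $v_n=v_{\rm meta}$.

**Corollary 1 (Categorical covariates).** *In model (A), let $X$ encode a categorical variable. Let $\bar p_i$ be the average of $p_{H_j}$ over the patients $j$ in the category of patient $i$, including $i$. Then, with $\theta^\circ=0$,*
$$\hat\tau_0=\frac1n\sum_i\Big(\frac{W_i}{\bar p_i}-\frac{1-W_i}{1-\bar p_i}\Big)Y_i,\qquad v_n=\mathbb E\,\frac1{\bar p_1(1-\bar p_1)}.$$

**Corollary 2 (No model-free gain).** *Suppose that $T$ remains unbiased when any bounded function of $(x,w)$ is added to model (A). At every $\theta$ and every $P$ under which $X$ has no atoms, and with Gaussian noise, $n\mathbb V(T)\ge\sigma^2v_{\rm meta}+V_X(\theta)$.*

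**Remark 1.** In model (A), $v_\infty=v_{\rm pool}$ if $\mathbb E((p_H-p)X)=0$, and $v_\infty>v_{\rm pool}$ otherwise. In model (B) with $H$ independent of $X$, $v_\infty=1/\sum_k\rho_kp_kq_k$. This exceeds $v_{\rm pool}$ unless the $p_k$ are equal. The factor $v_{\rm pool}$ stated by KBJ for these two heterogeneous scenarios therefore requires these additional conditions.

## 4 MANY COVARIATES

We now evaluate the bound when the populations are in fact identical, although the statistician does not assume so.

**Definition 3 (Effective treatment probability).** For $\pi\in(0,\infty)^K$ and $\gamma\in[0,1]$, let $B_\gamma(\pi)$ be the root $b>0$ of
$$\sum_k\rho_k\,\frac{\pi_k-b}{(1-\gamma)b+\gamma\pi_k}=0 .$$

Each term decreases in $b$ and is nonincreasing in $\gamma$. So the root is unique, and it moves monotonically from the arithmetic mean $B_0$ to the harmonic mean $B_1$. This is the formula of Bruggeman (1935) for the conductivity of a composite material.

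**Theorem 3 (Proportional limit, proof in A.3).** *Fix $K$, $\rho_k>0$, $\mathbf p=(p_k)$ and $\mathbf q=(q_k)$. Let $X\sim\mathcal N(0,I_d)$ be independent of $H$, with $d/n\to\gamma\in(0,1)$.*

*(i) In model (A),*
$$v_n\to v(\gamma):=\frac1{B_\gamma(\mathbf p)}+\frac1{B_\gamma(\mathbf q)} .$$

*(ii) In model (A), take $\Lambda=(s/d)I$, so that $s>0$ is the signal-to-noise ratio of each arm. For $\pi\in\{\mathbf p,\mathbf q\}$, define $\nu>0$ and $\pi^s$ by*
$$B_0(\pi)\frac{\nu}{1+\nu}+\frac{\gamma\nu}{s}=\gamma,\qquad \pi^s_k=\frac{\pi_k}{1+(1-\pi_k)\nu}.$$
*Then $v_n(\Lambda)\to 1/B_\gamma(\mathbf p^s)+1/B_\gamma(\mathbf q^s)$.*

*(iii) In model (B), with $z=\gamma v(\gamma)/(1-\gamma)$,*
$$v_n\to\Big(\sum_k\frac{\rho_k}{z+1/(p_kq_k)}\Big)^{-1}-z .$$

Since $v(0)=v_{\rm pool}$ and $v(1)=v_{\rm meta}$, the two variances of KBJ are the endpoints of one curve.

For comparison, the conditional variance factor of pooled least squares tends to
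$$\frac{1-\gamma}{p-\gamma}+\frac{1-\gamma}{q-\gamma}. \tag{1}$$
This diverges at $\gamma=\min(p,q)$, where the pooled rank condition fails. The optimal variance has no singularity there.

## 5 BIASED ESTIMATORS UNDER SMALL SHIFTS

Exact unbiasedness is a strong requirement, and one might hope that a negligible bias would restore $v_{\rm pool}$. We show that it does not.

Let $P$ and $\phi$ depend on $n$, and fix an integer $r\ge2$. Draw a source population $\omega$ of $rn$ individuals i.i.d. from $P$. The patients are then sampled i.i.d. from its empirical law $P_\omega$. For large $r$, this departure from $P$ is much smaller than the chance imbalance of the sample itself.

Let $\Theta(\omega,\delta)$ be the set of $\theta$ with $|\phi(u,w)^\top\theta|\le\delta$ for all $u\in\omega$ and both $w$. Under Gaussian noise, define
$$R_n(r,\delta)=\inf_T\ \mathbb E_\omega\sup_{\theta\in\Theta(\omega,\delta)}n\,\mathbb E_{P_\omega,\theta}(T-\tau)^2,$$
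where $\tau$ is the ATE under $P_\omega$. The infimum is over all estimators. They may use $P$, but they do not know $\omega$.

For $U_i$ i.i.d. from $P$, let $\hat\alpha_{\kappa,m}$ minimize $\sum_{i\le m}\|\alpha-f\|_{U_i}^2+\kappa n\|f\|_P^2$ over $\mathcal F$. Let $\ell(u)=\sup\{\|f\|_u^2:f\in\mathcal F,\ \|f\|_P\le1\}$.

**Condition 1 (Delocalization).** There is a constant $C$ such that, for all large $n$, all $\kappa\in(0,1]$, $m\in\{n-1,n\}$ and an independent $U\sim P$,
$$\mathbb E\,\ell(U)^2\le Cn^2,\qquad \mathbb E\|\hat\alpha_{\kappa,m}\|_U^6\le C.$$

Condition 1 holds in the setting of Theorem 3(i). It also holds in that of Corollary 1 when every category has probability at least a constant times $1/n$, with arbitrary covariate shift. Both claims are checked in A.4.

**Theorem 4 (Local minimax bound, proof in A.4).** *Under Condition 1, for every $r\ge2$ and $\delta>0$,*
$$\sigma^2v_n-o(1)\ \le\ R_n(r,\delta)\ \le\ (\sigma^2+\delta^2)\Big(v_{n'}+\frac{v_{\rm meta}}r\Big)+4\delta^2+o(1),$$
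*where $n'=\lceil n(1-1/r)\rceil$, and $v_n$ and $v_{n'}$ are computed under the same $P$ and $\phi$. The upper bound holds for $\hat\tau_0$ with $\theta^\circ=0$.*

In the setting of Theorem 3(i), let $n\to\infty$ and then $r\to\infty$ and $\delta\to0$. Both sides tend to $\sigma^2v(\gamma)$, which is therefore the exact local minimax variance.

If $P$ were known and exactly homogeneous, the weights $W/p-(1-W)/q$ would give an unbiased estimator with variance $\sigma^2v_{\rm pool}/n$ at $\theta=0$, in any dimension. So when the $p_k$ differ, the price of allowing a covariate shift does not vanish as the shift becomes small.

## 6 NUMERICAL ILLUSTRATION

We evaluate the formulas for a design used by KBJ, with five equal studies and $\mathbf p=(0.9,0.9,0.9,0.1,0.1)$. Here $v_{\rm pool}=4.11$ and $v_{\rm meta}=11.11$.

| $d/n$ | $\to0$ | 0.25 | 0.5 | 0.75 |
|---|---|---|---|---|
| Bound $v(\gamma)$ | 4.11 | 5.12 | 6.90 | 9.11 |
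| Attainable share of $v_{\rm meta}-v_{\rm pool}$ | 100% | 85% | 60% | 28% |
| Unbiased bound at $s=1$ | 4.11 | 5.75 | 9.13 | 13.90 |
| Pooled least squares (1) | 4.11 | 6.68 | undefined | undefined |

The loss also occurs with few covariates and a flexible model. Take 1,000 patients and ten independent fair binary covariates, independent of the study, with all interactions included. Corollary 1 gives $v_n\approx8.5$, so about 37% of the gap is attainable.

## 7 CONCLUSION

The training error in Theorem 2 uses no outcomes. Investigators can therefore compute it before unblinding, to see how much a joint analysis could gain over meta-analysis. When pooled least squares is unstable or undefined, Definition 2 still gives an exactly unbiased estimator.

Three limitations remain. For $\Lambda\ne0$, we have proved optimality only among unbiased estimators. The shifted laws in Theorem 4 are finite populations, and we make no minimax claim for parametric families of shifts. Finally, we have not treated a data-driven choice of $(\theta^\circ,\Lambda)$.

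## A PROOFS

Write $\mathbf U=(U_1,\dots,U_n)$, and $\|\cdot\|$ for the operator norm of a matrix.

### A.1 Proof of Theorem 1

**Unbiasedness.** The range of $J=J_\Lambda$ is the span of the $2n$ vectors $\phi(U_i,w)$, so it contains $t$. With $\boldsymbol\alpha=(\alpha(U_i,W_i))_i$, we have $t=\mathbb E_W(\Phi^\top\boldsymbol\alpha)/n$. Hence
$$t^\top J^+t=\max_b\mathbb E_W\Big(\tfrac2n\boldsymbol\alpha^\top\Phi b-b^\top\Phi^\top M^{-1}\Phi b\Big)\le\frac{\mathbb E_W(\boldsymbol\alpha^\top M\boldsymbol\alpha)}{n^2}, \tag{2}$$
which is integrable.

The weights $\mathbf a=M^{-1}\Phi J^+t$ satisfy $\mathbb E_W|\mathbf a|^2\le t^\top J^+t$ and $\mathbb E_W(\Phi^\top\mathbf a)=t$. So $\hat\tau_\Lambda=t^\top\theta^\circ+\mathbf a^\top(\mathbf Y-\Phi\theta^\circ)$ is integrable, and $\mathbb E(\hat\tau_\Lambda\mid\mathbf U,\theta)=t^\top\theta$.

**Variance.** Under $\bar{\mathbb E}$, given the design, $\mathbf Y-\Phi\theta^\circ$ is centered with covariance $\sigma^2M$. Given $\mathbf U$, the variables $\hat\tau_\Lambda-t^\top\theta^\circ$ and $t^\top(\theta-\theta^\circ)$ therefore have second moments $\sigma^2t^\top J^+t$ and $\sigma^2t^\top\Lambda t$. The second variable is a conditional expectation of the first, so
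$$\bar{\mathbb E}\big((\hat\tau_\Lambda-t^\top\theta)^2\mid\mathbf U\big)=\sigma^2t^\top(J^+-\Lambda)t. \tag{3}$$
Adding the orthogonal term $t^\top\theta-\tau$ gives the formula.

**Optimality.** Let $D=T-\hat\tau_\Lambda$. We may assume $\bar{\mathbb E}D^2<\infty$, since otherwise both sides are infinite. Let $\delta_\theta(\mathbf u)$ be the average of $\mathbb E_\theta(D\mid\mathbf U=\mathbf u')$ over the permutations $\mathbf u'$ of $\mathbf u$.

Take bounded functions $f_1,\dots,f_n$. Unbiasedness under the laws proportional to $(1+\sum_jx_jf_j)\,dP$ shows that the polynomial
$$x\mapsto\int\delta_\theta(\mathbf u)\prod_i\Big(1+\sum_jx_jf_j(u_i)\Big)dP^n$$
vanishes near $0$. Its coefficient of $x_1\cdots x_n$ gives $\int\delta_\theta\prod_if_i(u_i)\,dP^n=0$. Thus $\delta_\theta=0$ almost everywhere, for each $\theta$.

Let $F_{\mathbf u}(b)$ be the mean of $\delta_\theta(\mathbf u)$ over $\theta\sim\mathcal N(\theta^\circ+b,\sigma^2\Lambda)$. By Fubini's theorem, for almost every $\mathbf u$ it vanishes at all rational $b$. Given $\mathbf U$, the likelihood ratio of the data at $b$ against $b=0$ is
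$$\exp\Big(\sigma^{-2}b^\top\Phi^\top M^{-1}\big(\mathbf Y-\Phi\theta^\circ-\tfrac12\Phi b\big)\Big).$$
This is differentiable in $b$ as a map into the conditional $L^2$ space, which contains $D$ almost surely. Therefore $F_{\mathbf u}$ is differentiable and identically zero.

Since $t$ and $J$ are symmetric functions of $\mathbf u$, the permutation average of $\bar{\mathbb E}(D\hat\tau_\Lambda\mid\mathbf U=\mathbf u)$ equals
$$t^\top\theta^\circ F_{\mathbf u}(0)+\sigma^2t^\top J^+\nabla F_{\mathbf u}(0)=0.$$
So $\bar{\mathbb E}(D\hat\tau_\Lambda)=0$. Also $\bar{\mathbb E}(D\tau)=0$, because $\mathbb E(D\mid\theta)=0$. The decomposition follows. ∎

### A.2 Proofs of Theorem 2 and Its Consequences

For $f=\phi^\top b$, we have $t^\top b=\langle\alpha,f\rangle_n$ and $b^\top J_0b=n\|f\|_n^2$. Let $\hat\alpha$ minimize $\|\alpha-f\|_n$ over $\mathcal F$. Then
$$n\,t^\top J_0^+t=\max_{f\in\mathcal F}\big(2\langle\alpha,f\rangle_n-\|f\|_n^2\big)=\|\hat\alpha\|_n^2=\|\alpha\|_n^2-\|\alpha-\hat\alpha\|_n^2. \tag{4}$$
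Taking expectations gives the boxed identity. The maximizer is $b=nJ_0^+t$, so for $\theta^\circ=0$ we have $\hat\tau_0=\frac1n\sum_i\hat\alpha(U_i,W_i)Y_i$.

The noise alone contributes $\sigma^2\mathbb E_W|\mathbf a|^2$ to (3). Since $\mathbb E_W(\Phi^\top\mathbf a)=t$, we have $\mathbb E_W|\mathbf a|^2\ge2t^\top b-b^\top J_0b$ for all $b$. This proves $v_n(\Lambda)\ge v_n$.

The empirical loss is the average of its $n$ leave-one-out versions, so its expected minimum is nondecreasing in $n$. For the limit, discard the directions with $\|f\|_P=0$. Then $J_0/n$ converges to an invertible matrix, and dominated convergence applies to (4). ∎

**Corollary 1.** Minimizing within each category gives $\hat\alpha(U_i,1)=1/\bar p_i$ and $\hat\alpha(U_i,0)=-1/(1-\bar p_i)$. Substitute these in (4).

**Corollary 2.** Add to $\phi$ the indicators of a finite partition of $\mathbb R^d$, separately for each arm, and apply Theorems 1 and 2. The training error is bounded, and it vanishes when all patients lie in different cells. This event has probability tending to one as the largest cell probability tends to zero.

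**Remark 1.** The function $f=w/p-(1-w)/q$ gives $2\langle\alpha,f\rangle_P-\|f\|_P^2=v_{\rm pool}$. It solves the normal equations of model (A) exactly when $\mathbb E((p_H-p)X)=0$. In model (B) with $H$ independent of $X$, the solution is $(w-p_k)/\sum_j\rho_jp_jq_j$. ∎

### A.3 Proof of Theorem 3

We use two facts about an $m\times d$ standard Gaussian matrix with $m-d\ge4$. Its largest singular value, divided by $\sqrt m$, has bounded moments. Its smallest singular value satisfies, for $x\ge1$,
$$\mathbb P\Big(s_{\min}^{-1}\ge\frac{e\sqrt m}{m-d+1}\,x\Big)\le x^{-(m-d)}$$
(Halko et al., 2011, Proposition 10.4).

Put $x_i=(1,X_i)$ and $S=\frac1n\sum_ix_ix_i^\top$. The quadratic form of $S$ is $(c+\bar X^\top\beta)^2+\beta^\top\hat\Sigma\beta$, where $\hat\Sigma$ is the centered sample covariance. Consequently,
$$\text{every fixed moment of }\|S\|\text{ and }\|S^{-1}\|\text{ is bounded for large }n. \tag{5}$$

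**Lemma 1.** *Fix $\pi\in(0,\infty)^K$ and let $z_\pi=\gamma/((1-\gamma)B_\gamma(\pi))$. As quadratic forms in $y\in\mathbb R^K$,*
$$\min_\beta\frac1n\sum_i\pi_{H_i}(y_{H_i}-X_i^\top\beta)^2\ \xrightarrow{\ \mathbb P\ }\ \sum_k\frac{\rho_ky_k^2}{1/\pi_k+z_\pi}.$$

*Proof.* Write $\pi_i=\pi_{H_i}$ and $G=\sum_i\pi_iX_iX_i^\top$, and let $\Pi_{ij}=\sqrt{\pi_i\pi_j}\,X_i^\top G^{-1}X_j$. The left side is $a^\top(I-\Pi)a/n$, with $a_i=\sqrt{\pi_i}\,y_{H_i}$. Independent sign changes of the $X_i$ preserve their law. So the off-diagonal part of $a^\top\Pi a$ has second moment at most $2d\max_k\pi_k^2y_k^4$, and is negligible.

On the diagonal, $\Pi_{ii}=\pi_il_i/(1+\pi_il_i)$, where $l_i=X_i^\top G_{-i}^{-1}X_i$ and $G_{-i}$ omits patient $i$. We have $\|G_{-i}^{-1}\|=O_{\mathbb P}(1/n)$. Given $G_{-i}$, the variable $l_i$ has mean $\operatorname{tr}G_{-i}^{-1}$ and variance $2\operatorname{tr}G_{-i}^{-2}=O_{\mathbb P}(1/n)$. Moreover, $|\operatorname{tr}G_{-i}^{-1}-\operatorname{tr}G^{-1}|\le\|G_{-i}^{-1}\|$.

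With $z_n=\operatorname{tr}G^{-1}$, boundedness and exchangeability now give
$$\frac1n\sum_i\mathbb E\Big|\Pi_{ii}-\frac{\pi_iz_n}{1+\pi_iz_n}\Big|\to0 .$$
Since $\operatorname{tr}\Pi=d$, the sequence $z_n$ converges in probability to the unique positive root of
$$\sum_k\rho_k\frac{\pi_kz}{1+\pi_kz}=\gamma. \tag{6}$$
Substitution in Definition 3 shows that this root is $z_\pi$. ∎

We also use the following identity, valid for $b_k>0$ and $z\ge0$:
$$\sum_k\rho_kb_k-\min_c\sum_k\rho_k\frac{(b_k-c)^2}{b_k+z}=\Big(\sum_k\frac{\rho_k}{b_k+z}\Big)^{-1}-z. \tag{7}$$

**Part (i).** Let $S_\pi=\frac1n\sum_i\pi_ix_ix_i^\top$. As in (4),
$$\bar x^\top S_\pi^{-1}\bar x=\frac1n\sum_i\frac1{\pi_i}-\min_b\frac1n\sum_i\pi_i\Big(\frac1{\pi_i}-x_i^\top b\Big)^2 .$$
The minimum of a positive definite quadratic form on an affine subspace is continuous in the form. So Lemma 1, (7) and (6) yield
$$\bar x^\top S_\pi^{-1}\bar x\ \xrightarrow{\ \mathbb P\ }\ \frac{z_\pi}\gamma-z_\pi=\frac1{B_\gamma(\pi)}. \tag{8}$$
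Add the two arms and use bounded convergence.

**Part (ii).** The matrix $J_\Lambda$ has one block per arm, and we treat the first. Let $\lambda=d/(sn)$, $R=(\frac1n\sum_iW_ix_ix_i^\top+\lambda I)^{-1}$ and $\bar R=\mathbb E_WR$. By the Woodbury identity, the block is $n\lambda(I-\lambda\bar R)$. Its contribution to $n\,t^\top(J_\Lambda^+-\Lambda)t$ is therefore
$$\bar x^\top(\bar R^{-1}-\lambda I)^{-1}\bar x .$$

Let $l_i=x_i^\top R_{-i}x_i/n$, where $R_{-i}$ omits patient $i$ and has norm at most $1/\lambda$. The Gaussian quadratic form $l_i-\operatorname{tr}R_{-i}/n$ has fourth moment $O(n^{-2})$, and $|\operatorname{tr}R-\operatorname{tr}R_{-i}|\le1/\lambda$. Hence $\max_i|l_i-\operatorname{tr}R/n|\to0$ in probability. The trace identity
$$\frac{d+1}n=\frac1n\sum_i\frac{W_il_i}{1+l_i}+\frac\lambda n\operatorname{tr}R$$
then gives $\max_i|l_i-\nu|\to0$ in probability.

Put $\pi=\mathbf p^s$ and
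$$e_i=\frac{p_{H_i}(1-\pi_i)}{1+l_i}-q_{H_i}\pi_i .$$
We have $|e_i|\le1$, and $e_i=0$ when $l_i=\nu$. So $\mathbb E\max_i|e_i|\to0$. Using $Rx_i=R_{-i}x_i/(1+W_il_i)$ and averaging over $W_i$, we obtain
$$I-\bar R(S_\pi+\lambda I)=\frac1n\sum_i\mathbb E_W\big((W_i-\pi_i)Rx_i\big)x_i^\top=\mathbb E_W\Big(R\,\frac1n\sum_ie_i(1+W_il_i)x_ix_i^\top\Big).$$
Since $l_i\le\|S\|/\lambda$, the norm of this matrix is at most $\lambda^{-1}\|S\|(1+\|S\|/\lambda)\,\mathbb E_W\max_i|e_i|=o_{\mathbb P}(1)$.

Also $\|\bar R^{-1}\|\le\|S\|+\lambda$, so $\|\bar R^{-1}-\lambda I-S_\pi\|=o_{\mathbb P}(1)$. By (5) and (8), the contribution of the arm tends to $1/B_\gamma(\mathbf p^s)$ in probability. Finally, (2) and (3) place $n\,t^\top(J_\Lambda^+-\Lambda)t$ between $0$ and a constant times $1+\|S\|$, so the expectations converge.

**Part (iii).** By Lemma 1 and bounded convergence, the expected training error tends to
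$$\min_{c_1,c_0,h}\sum_k\rho_k\bigg(\frac{(1/p_k-c_1-h_k)^2}{1/p_k+z_{\mathbf p}}+\frac{(1/q_k+c_0+h_k)^2}{1/q_k+z_{\mathbf q}}\bigg).$$
Minimizing over $h_k$ leaves $(b_k-c_1+c_0)^2/(b_k+z)$, where $b_k=1/(p_kq_k)$ and $z=z_{\mathbf p}+z_{\mathbf q}$. Apply (7). ∎

**Formula (1).** Given $n_1$ treated patients, that arm contributes $n/n_1+n\,\xi^\top Q^{-1}\xi$. Here $\xi\sim\mathcal N(0,(1/n_1-1/n)I)$ is the difference between the treated and overall covariate means. The treated scatter matrix $Q$ is independent of $\xi$, and is Wishart with $n_1-1$ degrees of freedom. For $\gamma<p$, the limit is $1/p+(1/p-1)\gamma/(p-\gamma)=(1-\gamma)/(p-\gamma)$.

### A.4 Proof of Theorem 4

The least favorable direction in Theorem 1 is $\hat\alpha$. It depends on the sample, so a prior cannot use it. We instead build from $\omega$ a direction $g$ whose conditional mean imitates $\hat\alpha$, and whose remainder cannot be detected.

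Fix $\kappa\in(0,1]$, an integer $N\ge1$ and $L>0$. Constants $C$ depend only on $\eta$ and Condition 1. The $O(\cdot)$ terms may also depend on $\kappa$, $N$, $r$ and $\sigma$.

Discard null directions, take the features orthonormal for $\|\cdot\|_P$, and identify $f\in\mathcal F$ with its coefficient vector. Let $\Psi(u)$ have the two rows $\sqrt{\pi_u(w)}\,\phi(u,w)^\top$, and let $y(u)$ have entries $\sqrt{\pi_u(w)}\,\alpha(u,w)$. Then
$$\|\alpha-f\|_u=|y(u)-\Psi(u)f|,\qquad\mathbb E(\Psi^\top\Psi)=I,\qquad\ell=\|\Psi\|^2,\qquad\dim\mathcal F\le2\,\mathbb E\ell=O(n).$$

**Step 1. Stability of the ridge fit.** For a sample $\zeta=(\zeta_1,\dots,\zeta_n)$, let $\hat f=\hat f(\zeta)$ be the fit $\hat\alpha_{\kappa,n}$. Let $\hat f^{-j}$ omit the $j$th term of its criterion. Write $\Psi_j=\Psi(\zeta_j)$ and $y_j=y(\zeta_j)$, and set
$$G=\sum_i\Psi_i^\top\Psi_i+\kappa nI,\qquad e_j=y_j-\Psi_j\hat f^{-j},\qquad\Delta_j=\hat f-\hat f^{-j}.$$
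The normal equations give $\Delta_j=G^{-1}\Psi_j^\top e_j$. Since $0\preceq\Psi_jG^{-1}\Psi_j^\top\preceq I$ and $\sum_j\Psi_j^\top\Psi_j\preceq G$,
$$\Delta_j^\top G\Delta_j\le|e_j|^2,\qquad|y_j-\Psi_j\hat f|\le|e_j|,\qquad\sum_j\Delta_j\Delta_j^\top\preceq\frac{\max_j|e_j|^2}{\kappa n}I. \tag{9}$$

For an i.i.d. sample from $P$, Condition 1 gives $\mathbb E|e_j|^6\le C$. Letting $\kappa\downarrow0$ in that condition, Fatou's lemma shows that the minimum-norm unpenalized fit has $\mathbb E\|\hat\alpha\|_P^2\le C$. Using this fit as a competitor in the ridge criterion gives
$$\mathbb E\|\alpha-\hat f\|_{\zeta_1}^2\le v_{\rm meta}-v_n+C\kappa. \tag{10}$$

**Step 2. The prior.** Choose distinct $a_0,\dots,a_N\in(0,1/(2r)]$. Let $c_l$ be the Lagrange weights that extrapolate from these nodes to $1$, and set $m_j=\sum_lc_la_l^j$. Then $m_j=1$ for $j\le N$. For $j>N$, the divided-difference remainder formula gives
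$$1-m_j=\prod_l(1-a_l)\sum_{i=0}^{j-N-1}\mathrm h_i(a_0,\dots,a_N)\in[0,1]. \tag{11}$$
Here the $\mathrm h_i$ are the complete homogeneous symmetric polynomials, whose full sum is $\prod_l(1-a_l)^{-1}$.

For each $l$, select every member of $\omega$ independently with probability $a_l$. Complete the selection with fresh draws from $P$ to form a sample $\zeta^{(l)}$ of size $n$. Set
$$g=\sum_lc_l\hat f(\zeta^{(l)}),\qquad\theta=Ag/\sqrt n,$$
where $A\sim\mathcal N(0,\sigma^2L)$ is independent. If some selection exceeds $n$, set $g=0$; this event has probability $o(1)$. Given $(\omega,\theta)$, the patients are i.i.d. from $P_\omega$, so this is a valid prior.

For the analysis, reorder $\omega$ so that the recruited individuals lie among its first $n$ members, which we call $\zeta$. Use a permutation that depends only on the recruited indices. The reordered population is still i.i.d. from $P$, and $U_i=\zeta_{\iota_i}$, where the indices $\iota$ are independent of the population and of the selections.

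If a selection exceeds $n$, keep its first $n$ members instead of setting $g=0$. This modifies $g$ only with probability $o(1)$, and we use the modified version in Steps 3 and 4. Given $\zeta$, each $\zeta^{(l)}$ now has the following law, up to order. Independently for each $i$, the point $\zeta_i$ is kept with probability $a_l$ and is otherwise redrawn from $P$.

Given the selections, $\zeta^{(l)}$ is an i.i.d. sample. Each member $\omega_j$ either belongs to it or is independent of it. So (9) and Condition 1 give, uniformly in $j$,
$$\mathbb E\|g\|_{\omega_j}^6=O(1). \tag{12}$$

**Step 3. The conditional mean imitates the fit.** Let $\hat f(\zeta)=\sum_S\hat f_S$ be the Hoeffding decomposition over subsets $S\subset\{1,\dots,n\}$. By Step 2,
$$\bar g:=\mathbb E(g\mid\zeta)=\sum_Sm_{|S|}\hat f_S .$$

Let $\mathbb E_j$ integrate out $\zeta_j$. For a function $F$ of $\zeta$, let $F_S$, with $S\subset\{2,\dots,n\}$, be its Hoeffding components when $\zeta_1$ is held fixed. Define the seminorm
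$$[F]^2=\sum_{j\ge2}\mathbb E|F-\mathbb E_jF|^2=\sum_S|S|\,\mathbb E|F_S|^2 .$$
Take $F=\Psi_1\hat f$, $F^0=\Psi_1\mathbb E_1\hat f$ and $F^1=F-F^0$. Exchangeability and (9) give
$$[F]^2\le\sum_{j\ge2}\mathbb E|\Psi_1\Delta_j|^2=\sum_{i\ne2}\mathbb E|\Psi_i\Delta_2|^2\le C .$$
Since $\mathbb E_1\hat f$ is independent of $\zeta_1$ and $\mathbb E(\Psi_1^\top\Psi_1)=I$, we also have $[F^0]^2\le\sum_j\mathbb E|\Delta_j|^2\le C/\kappa$. Thus $[F^1]^2\le C/\kappa$.

Now
$$\Psi_1(\hat f-\bar g)=\sum_S(1-m_{|S|})F^0_S+\sum_S(1-m_{|S|+1})F^1_S .$$
Only sets with $|S|\ge N$ contribute, and their coefficients lie in $[0,1]$ by (11). Hence $\mathbb E\|\hat f-\bar g\|_{\zeta_1}^2\le C/(\kappa N)$.

The function $\bar g$ is symmetric in $\zeta$, and $\iota$ is independent of $\zeta$. Together with (10), this gives
$$\mathbb E\|\alpha-\bar g\|_n^2=\mathbb E\|\alpha-\bar g\|_{\zeta_1}^2\le\Big(\sqrt{v_{\rm meta}-v_n+C\kappa}+\sqrt{C/(\kappa N)}\Big)^2. \tag{13}$$

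**Step 4. The remainder is undetectable.** Reveal $\mathcal G=(\zeta,\iota,W_1,\dots,W_n)$ to the statistician. Given $\zeta$, the remainder $\xi=g-\bar g$ is centered and independent of $\iota$ and the assignments. Let $\Gamma$ be its conditional covariance matrix.

Apply the Efron–Stein inequality, conditionally on $\zeta$, to each linear functional of $\hat f(\zeta^{(l)})$. By the last bound in (9), the conditional covariance of this fit has norm at most $\mathbb E(\max_j|e_j|^2\mid\zeta)/(\kappa n)$, with the residuals computed on $\zeta^{(l)}$. Since $\mathbb E\max_j|e_j|^2\le Cn^{1/3}$ and $g$ is a fixed finite combination of such fits,
$$\|\Gamma\|=O_{\mathbb P}(n^{-2/3}).$$

Let $\hat S=\frac1n\sum_i\Psi(U_i)^\top\Psi(U_i)$. Two patients have the same index with probability $1/(rn)$, so
$$\mathbb E\operatorname{tr}\hat S^2\le\dim\mathcal F+4\,\mathbb E\ell^2/n=O(n).$$
The conditional variance of $\langle\alpha,\xi\rangle_n$ is therefore at most $\|\Gamma\|\,\|\hat S\|\,\|\alpha\|_n^2=O_{\mathbb P}(n^{-1/6})$. Thus
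$$\langle\alpha,\xi\rangle_n=o_{\mathbb P}(1). \tag{14}$$

Let $\mathbf x=(\xi(U_i,W_i))_i/\sqrt n$, and let $\mathbf x'$ be an independent copy given $\mathcal G$. By (12), $\mathbb E|\mathbf x|^2=O(1)$. Since $\Phi^\top\Phi/n\preceq\hat S/\eta$,
$$\mathbb E\big((\mathbf x^\top\mathbf x')^2\mid\mathcal G\big)\le\eta^{-2}\|\Gamma\|^2\operatorname{tr}\hat S^2=O_{\mathbb P}(n^{-1/3}). \tag{15}$$

Given $(\mathcal G,A)$, the likelihood ratio of $A\mathbf x+\boldsymbol\varepsilon$ against $\boldsymbol\varepsilon$ is a mixture of Gaussian likelihood ratios. Restrict this mixture to $|\mathbf x|\le b$ and compute its variance. This bounds the $L^1$ distance between the two laws by
$$2\,\mathbb P(|\mathbf x|>b\mid\mathcal G)+\mathbb E\Big(\mathbf 1_{\{|\mathbf x|,|\mathbf x'|\le b\}}\big|e^{A^2\mathbf x^\top\mathbf x'/\sigma^2}-1\big|\ \Big|\ \mathcal G,A\Big)^{1/2}.$$
For fixed $A$ and $b$, the second term tends to zero in mean, by (15) and bounded convergence. Let $b\to\infty$, and then integrate over $A$. Up to $o(1)$ in the total variation of the law of $(\mathcal G,A,\mathbf Y)$, we may therefore assume that
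$$Y_i=A\,\bar g(U_i,W_i)/\sqrt n+\varepsilon_i. \tag{16}$$

**Step 5. The Bayes risk.** By (12), $\max_j\|g\|_{\omega_j}=O_{\mathbb P}(n^{1/6})$. So $\theta\in\Theta(\omega,\delta)$ with probability $1-o(1)$. Up to $o(1)$, the risk $R_n$ is then at least the Bayes risk for the bounded loss $\min\{n(T-\tau)^2,L\}$. The modification of $g$ in Step 2 also changes this risk by $o(1)$.

For the unmodified $g$, the $U_i$ are i.i.d. from $P_\omega$ given $(\omega,g)$. So Chebyshev's inequality, (12) and (14) give
$$\sqrt n\,\tau=A\langle\alpha,g\rangle_{P_\omega}=A\mu+o_{\mathbb P}(1),\qquad\mu=\langle\alpha,\bar g\rangle_n .$$
The loss is bounded and Lipschitz in $\sqrt n\,\tau$. We may therefore take $A\mu$ as the target and (16) as the model.

In that model, the posterior of $A$ is Gaussian with variance $\sigma^2/(\mathcal I+1/L)$, where $\mathcal I=\frac1n\sum_i\bar g(U_i,W_i)^2$. By Anderson's lemma, the Bayes risk is
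$$\mathbb E\min\Big\{\frac{\sigma^2Z^2\mu^2}{\mathcal I+1/L},\,L\Big\},$$
where $Z$ is an independent standard normal variable.

We have $\mu^2/(\mathcal I+1/L)\ge Q:=(2\mu-\mathcal I-1/L)_+$, and $\mathbb EQ^2\le4\,\mathbb E\mu^2=O(1)$. Also $\mathbb E\,\mathcal I=\mathbb E\|\bar g\|_n^2$. Using $\min(x,L)\ge x-x^2/L$ for $x\ge0$, we obtain
$$R_n(r,\delta)\ge\sigma^2\big(v_{\rm meta}-\mathbb E\|\alpha-\bar g\|_n^2\big)-O(1/L)-o(1).$$
Insert (13), and let $n\to\infty$, $L\to\infty$, $N\to\infty$ and $\kappa\to0$, in this order. This proves the lower bound.

**Upper bound.** Given $\mathbf U$, the summands $\hat\alpha(U_i,W_i)Y_i$ of $n\hat\tau_0$ are independent, with second moments at most $(\sigma^2+\delta^2)\|\hat\alpha\|_{U_i}^2$. Also $V_X(\theta)\le4\delta^2$. The risk of $\hat\tau_0$ is thus at most $(\sigma^2+\delta^2)\,\mathbb E\|\hat\alpha\|_n^2+4\delta^2$.

The number of repeated indices is stochastically dominated by a sum of independent Bernoulli variables with total mean below $n/(2r)$. With probability $1-o(1)$, the sample therefore contains $n'$ distinct members of $\omega$. Given the indices, these members are i.i.d. from $P$. Keeping only their terms in the training loss gives
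$$\mathbb E\|\alpha-\hat\alpha\|_n^2\ge(1-1/r-o(1))(v_{\rm meta}-v_{n'}).$$
By (4), $\mathbb E\|\hat\alpha\|_n^2\le v_{n'}+v_{\rm meta}/r+o(1)$. ∎

**Verification of Condition 1.** In the Gaussian case, $\ell(u)\le C(1+|x|^2)$, and $\mathbb E\|f\|_U^6\le C\|f\|_P^6$ for all $f\in\mathcal F$. Ridge fitting is a contraction on the training points, so $\sum_{i\le m}\|\hat\alpha_{\kappa,m}\|_{U_i}^2\le Cm$. Hence $\|\hat\alpha_{\kappa,m}\|_P^2\le C\|S^{-1}\|$, with $S$ computed on these $m$ points, and (5) applies.

In the categorical case, $\ell=O(n)$ and $|\hat\alpha_{\kappa,m}|\le1/\eta$ everywhere. ∎
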